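\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathsf{Tr}}

\begin{document}
\title{The Price of Reusing Data in Byzantine-Robust Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a distributed system in which $m$ workers keep a fixed sample of total size $N$. In each of $T$ rounds the learner needs the mean of a $d$-dimensional statistic with bounded second moments, such as a gradient, which is chosen in view of the earlier answers. In each round up to $q$ workers are controlled by an adversary that knows all the data. For the gradients of one fixed loss, uniform convergence gives the error $\sqrt{(q+d)/N}$.

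We determine what can be achieved when the statistics are unrestricted, so that uniform convergence is unavailable. Up to a logarithmic factor, the minimax error is $\sqrt{\Psi/N}$, where
\[
\Psi=q+d\sqrt T+\min\big\{\sqrt{qdT},\,(q^2d^2T)^{1/3}\big\},
\]
provided that $m\gtrsim\Psi\log(NT)$. The last term appears only when faults and data reuse occur together: the faulty workers use their small influence on the answers to disclose the honest workers' data. Our algorithm runs in polynomial time and tolerates faults that move between rounds. The lower bound is unconditional, and holds even for a centralized learner with $q$ poisoned points. In particular, the number of adaptive statistical queries that can be answered to constant accuracy is $\min\{N^2,N^3/q^2\}$ up to logarithmic factors, so any constant fraction of outliers removes the quadratic gain of adaptive data analysis. Our upper bound rests on a new information inequality for adversarially perturbed Gaussian mechanisms.
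\end{abstract}

\section{Introduction}

In federated learning the data stay with their owners, and the learner trains a model by repeatedly asking them for gradients. Some owners may be faulty or malicious. Su and Xu \cite{SX} showed that gradient descent can be secured against $q$ Byzantine workers with statistical error $O(\sqrt{q/N}+\sqrt{d/N})$, where $N$ is the total sample size and $d$ is the dimension. Two features of their model make this much harder than robustly estimating a single mean.
\begin{itemize}
\item The sample is fixed. Every query depends on earlier answers, and hence on the data that are used to answer it.
\item The adversary knows the entire sample, and can choose new workers to control in every round.
\end{itemize}
They overcome both by proving that the aggregated gradient is accurate simultaneously at all parameter values. Related analyses \cite{CSX,Yin,Zhu,Gao} also use a covering of the parameter space, while others assume fresh data in every round \cite{AAL}.

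A covering argument protects one loss function, fixed in advance, with few parameters. It does not apply when the same workers train many models in succession, each designed after inspecting the previous ones. Nor does it apply when each round asks for a $d$-dimensional part of the gradient of a much larger model. Su and Xu point out that more interaction gives the adversary more opportunities. We ask how much interaction a fixed sample can withstand.

\paragraph{Contributions:}
We consider $T$ arbitrary, adaptively chosen, $d$-dimensional queries with bounded second moments. Define
\begin{equation}\label{eq:psi}
\Gamma=\min\big\{\sqrt{qdT},\,(q^2d^2T)^{1/3}\big\},\qquad \Psi=q+d\sqrt T+\Gamma .
\end{equation}
We give a polynomial-time aggregator with error $O(\sqrt{\Psi\log(NT)/N})$, for which each worker sends only its local average (Theorem~\ref{thm:upper}). It requires enough workers for this error to be below order $1/\sqrt n$, where $n$ is the local sample size. We also prove that no method improves on this error by more than a logarithmic factor (Theorem~\ref{thm:lower}).

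For $T=1$ this is the rate of \cite{SX}. If $q=O(d)$, then $\Psi\asymp d\sqrt T$, so their conclusion that $O(d)$ faulty workers cost nothing persists for any number of rounds. If $q\ge d$, there are four regimes:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$T$ & $[1,\,q/d]$ & $[q/d,\,qd]$ & $[qd,\,q^4/d^2]$ & $[q^4/d^2,\,\infty)$\\ \hline
order of $\Psi$ & $q$ & $\sqrt{qdT}$ & $(q^2d^2T)^{1/3}$ & $d\sqrt T$
\end{tabular}
\end{center}
Inside the two middle regimes, faults and reuse together are polynomially more costly than either one alone. The reason is that a robust aggregator limits the influence of the faulty workers but cannot remove it. What remains is a communication channel, through which the adversary can describe the sample. Later queries can then overfit the honest workers' data.

\subsection{Comparison with Adaptive Data Analysis on Clean Samples}

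The case $q=0$, $d=1$ is the subject of adaptive data analysis. Differential privacy allows nearly $N^2$ bounded queries to be answered to constant accuracy \cite{DFH,BNS}, and interactive fingerprinting shows that this is optimal \cite{HU,SU}. Feldman and Steinke \cite{FS17} obtained the error $T^{1/4}/\sqrt N$, up to logarithms, for queries of bounded variance. Gradient queries are studied in \cite{Livni}, and the dependence on the accuracy for bounded queries in \cite{GLL}. These results concern uncorrupted samples. Our main novelty is the term $\Gamma$, in both bounds. Our lower bound of $d\sqrt T$ is a vector version of the argument of Steinke and Ullman \cite{SU}.

\subsubsection{Why not differential privacy?}
It is tempting to bound the information disclosed by honest workers using composition, to bound that disclosed by faulty workers using group privacy, and to add the two. However, the first bound needs independent data, and independence is lost once we condition on what the adversary has disclosed. In fact, a short message followed by an approximately differentially private computation can reveal an entire sample \cite{RRST}. Theorem~\ref{thm:info} shows that the two contributions do add for noisy \emph{averages}. We then design a high-dimensional robust estimator that releases only such averages.

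\subsection{Further Related Work}
Adversaries that see the sample are equivalent to those that do not, up to a polynomial increase in the sample size that may depend on the domain \cite{BLMT,BV}. A polynomial separation between them is known for mean testing \cite{CHL}, and Corollary~\ref{cor:sq} gives one for adaptive statistical queries. The stability of particular Byzantine-robust algorithms is analyzed in \cite{BLGB}. Robust estimation of a mean whose coordinates arrive online is studied in \cite{KDXL}. Mutual information was used to control overfitting in \cite{RZ,FS18}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{y}_V=(y^\top Vy)^{1/2}$ for $V\succeq0$, and $I(\cdot\,;\cdot)$ for mutual information in nats. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\section{System Model}

Let $X_1,\dots,X_N$ be i.i.d.\ from an unknown distribution $P$ on an arbitrary space $\mathcal X$. Worker $j\in[m]$ keeps the points indexed by $\mathcal S_j$, where the sets $\mathcal S_j$ are disjoint and have size $n=N/m$.

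The learner consists of a \emph{procedure} and an \emph{aggregator}. In round $t\in[T]$ the procedure chooses a query $\phi_t:\mathcal X\to\R^d$, for example $\phi_t=\nabla f(\cdot,\theta)$. A non-faulty worker $j$ reports $\frac1n\sum_{i\in\mathcal S_j}\phi_t(X_i)$. The aggregator then gives the procedure an estimate $\hat\mu_t$ of $\mu_t=\int\phi_t\,dP$. The procedure observes only these estimates. Otherwise it is arbitrary and, as usual in adaptive data analysis, it may depend on $P$.

\begin{assumption}\label{ass}
Every query is \emph{admissible}: $\int\ip{v}{\phi_t}^2\,dP\le1$ for all unit vectors $v$.
\end{assumption}

In each round the adversary selects up to $q\le m$ workers and replaces their reports arbitrarily. It knows $P$, all the data, all programs, and every random bit drawn so far. It does not know bits that have yet to be drawn.

The \emph{minimax error} is the infimum of those $\alpha$ for which some aggregator guarantees $\max_t\norm{\hat\mu_t-\mu_t}\le\alpha$ with probability at least $0.9$, for every distribution, procedure and adversary.

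\section{Our Algorithm and Main Results}

Let $\ell=\log(2NT)$, let $C_0$ be a sufficiently large absolute constant, and let $s$ be the smallest multiple of $d$ with
\begin{equation}\label{eq:s}
s\ge C_0\big(q+\ell d\sqrt T+\ell\,\Gamma\big).
\end{equation}
Suppose that $s\le m$. Fix $s$ disjoint \emph{buckets} of $\lfloor m/s\rfloor$ workers each, and divide the buckets into $H=s/d$ \emph{groups} of size $d$. Put
\[
\eta=0.01,\qquad \rho=3000\sqrt{2s/N},\qquad \sigma=\frac{\eta}{\sqrt d+\sqrt{2\log(100TL)}},
\]
where $L\lesssim\ell$ is the number of integers $i\ge0$ with $0.8^i>\rho$. If $L=0$, then $\sigma$ is not needed.

Algorithm~\ref{alg} maintains a shrinking ball, with center $x$ and radius $R$, that should contain $\mu_t$. Each group proposes a direction from $x$ towards $\mu_t$, using a map $\calD$ with values in the unit ball. We define $\calD$ in Section~\ref{sec:dir}.

\begin{algorithm}[ht]
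\caption{Aggregation by Noisy Directions: Round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE Collect the reports for $\phi_t$ and average them within each bucket. Let $\hat y^h$ be the list of the $d$ bucket averages of group $h$.
\STATE $x\gets0$, $R\gets1$.
\WHILE{$R>\rho$}
\STATE $A\gets\frac1H\sum_{h=1}^H\calD(\hat y^h;x,R)+\sigma\xi$, with a fresh $\xi\sim\calN(0,\Id_d)$.
\STATE $x\gets x+RA/4$, and then $R\gets0.8R$.
\ENDWHILE
\RETURN $\hat\mu_t=x$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $m\ge s$. For every distribution, procedure and adversary, with probability at least $0.9$, Algorithm~\ref{alg} satisfies
\[
\max_{t\le T}\norm{\hat\mu_t-\mu_t}\le\rho\lesssim\sqrt{\frac{\Psi\log(2NT)}{N}} .
\]
It can be implemented in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:lower}
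For all $m,n,d,T\ge1$, $0\le q\le m$ and every aggregator, there are a distribution, a procedure satisfying Assumption~\ref{ass}, and an adversary such that, with probability at least $1/5$,
\[
\max_{t\le T}\norm{\hat\mu_t-\mu_t}\gtrsim\sqrt{\frac{\min\{1,\Psi/N\}}{\log(2dT)}} .
\]
This holds even if the adversary only replaces $q$ data points before the first round, and the aggregator has unlimited computation, receives the resulting data set, and sees a full description of each query. For $d=1$ the logarithm can be omitted.
\end{theorem}

\begin{remark}
An aggregator that holds the whole data set can simulate any distributed protocol. Theorem~\ref{thm:lower} therefore also covers protocols with longer messages, local computation or extra rounds. When $n=1$, the two theorems determine the minimax error up to logarithms for all parameter values, because the answer $0$ always has error at most $1$.
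\end{remark}

The proof of Theorem~\ref{thm:upper} replaces uniform convergence by the following inequality.

\begin{theorem}\label{thm:info}
Let $S=(S_1,\dots,S_H)$ have independent components. For $k=1,\dots,K$ let
\[
A_k=\frac1H\sum_{h=1}^Hv_{k,h}+e_k+\sigma\xi_k\in\R^d ,
\]
where $v_{k,h}$ is a function of $(S_h,A_{<k})$ with $\norm{v_{k,h}}\le1$, the vector $e_k$ is any random vector with $\norm{e_k}\le\delta$, and $\xi_k\sim\calN(0,\Id_d)$ is independent of $(S,A_{<k},e_k)$. Then
\[
I(S;A_1,\dots,A_K)\le\frac{K}{\sigma^2}\Big(\frac2H+\delta^2\Big).
\]
\end{theorem}

Note that $e_k$ may depend on all of $S$ in an arbitrary way. For $\delta=0$, bounds of this order follow from the leave-one-out argument of \cite{FS18}. Applied directly when $\delta>0$, that argument gives $H\delta^2$ in place of $\delta^2$.

\subsection{Robust Direction Finder}\label{sec:dir}

For $y=(y_1,\dots,y_d)\in(\R^d)^d$ and $\norm v\le1$, define
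\begin{equation}\label{eq:score}
\psi_y(v)=\max_{V\succeq vv^\top,\ \Tr V\le1}\ \frac1d\sum_{b=1}^d\min\Big\{1,\ \frac{\ip{v}{y_b-x}+\norm{y_b-x}_V}{2R}\Big\},
\end{equation}
and let $\calD(y;x,R)$ be the maximizer of $\psi_y(v)-\eta\norm v^2$ over the unit ball. Each summand lies in $[0,1]$ and is concave in $(v,V)$, and the feasible pairs $(v,V)$ form a compact convex set. Hence $\psi_y$ is concave, and $\calD$ is uniquely defined by a convex program.

Semidefinite relaxations of this kind, and their use as descent directions, come from \cite{Hop,CFB,HKM}. We add the quadratic penalty to make $\calD$ stable on \emph{every} input, including inputs that have been overfitted. The accuracy of $\calD$ is governed by
\[
\beta(y,\mu)=\max_{V\succeq0,\ \Tr V\le1}\ \frac1d\sum_{b=1}^d\min\big\{1,\norm{y_b-\mu}_V/\rho\big\}.
\]

\begin{lemma}\label{lem:dir}
\begin{enumerate}
\item[(a)] If $y$ and $y'$ differ in $r$ entries, then $\norm{\calD(y;x,R)-\calD(y';x,R)}\le10\sqrt{r/d}$.
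\item[(b)] If $R\ge\max\{\rho,\norm{\mu-x}\}$, then
$\ip{\calD(y;x,R)}{\mu-x}\ge\norm{\mu-x}-(4\beta(y,\mu)+2\eta)R$.
\item[(c)] If the $y_b$ are i.i.d.\ with mean $\mu$ and covariance at most $\lambda^2\Id_d$, then $\E\beta(y,\mu)\le15\lambda/\rho$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:dir}.

\section{Main Analysis}

\subsection{New Information Inequality: Proof of Theorem~\ref{thm:info}}

The idea is that an average cannot reveal much about $S$ without revealing even more, in total, about the individual components $S_h$. Independence limits that total.

We use the I--MMSE formula of Guo, Shamai and Verd\'u \cite{GSV}. Let $W$ be a bounded random vector, let $\xi$ be a standard Gaussian vector independent of $(W,O)$, and let $Y_u=\sqrt u\,W+\xi$. Then
\begin{equation}\label{eq:immse}
I(W;W+\sigma\xi\mid O)=\frac12\int_0^{1/\sigma^2}\E\norm{W-\E[W\mid O,Y_u]}^2\,du .
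\end{equation}

Fix $k$, and take $W=\frac1H\sum_hv_{k,h}+e_k$ and $O=A_{<k}$. Define
\[
\widetilde W_u=W-\E[W\mid O,Y_u],\qquad \Delta(u)=\E\norm{\widetilde W_u}^2,\qquad
\Delta_h(u)=\E\big\|\E[\widetilde W_u\mid O,Y_u,S_h]\big\|^2 .
\]
By data processing and \eqref{eq:immse},
\begin{equation}\label{eq:joint}
I(S;A_k\mid O)\le I(W;A_k\mid O)=\frac12\int_0^{1/\sigma^2}\Delta(u)\,du<\infty .
\end{equation}
Given $(W,O)$, the vector $A_k$ is independent of $S_h$. By orthogonality, $\Delta_h(u)$ is the decrease in mean squared error obtained by also conditioning on $S_h$. Applying \eqref{eq:immse} twice therefore gives
\begin{equation}\label{eq:marg}
I(S_h;A_k\mid O)=I(W;A_k\mid O)-I(W;A_k\mid O,S_h)=\frac12\int_0^{1/\sigma^2}\Delta_h(u)\,du .
\end{equation}

Since $v_{k,h}$ is a function of $(O,S_h)$ with norm at most one, $\E\ip{v_{k,h}}{\widetilde W_u}\le\sqrt{\Delta_h(u)}$. Hence
\[
\Delta=\E\ip{W}{\widetilde W_u}\le\frac1H\sum_h\sqrt{\Delta_h}+\delta\sqrt\Delta
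\le\sum_h\Big(\frac{\Delta_h}4+\frac1{H^2}\Big)+\frac{\Delta+\delta^2}2 ,
\]
that is, $\Delta\le\frac12\sum_h\Delta_h+2/H+\delta^2$. Integrate in $u$, apply \eqref{eq:joint} and \eqref{eq:marg}, and sum over $k$ using the chain rule:
\[
I(S;A_{\le K})\le\frac12\sum_hI(S_h;A_{\le K})+\frac K{2\sigma^2}\Big(\frac2H+\delta^2\Big).
\]
Independence of the $S_h$ gives $\sum_hI(S_h;A_{\le K})\le I(S;A_{\le K})$. The latter is finite by \eqref{eq:joint}, so rearranging proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $L=0$, then $\norm{\hat\mu_t-\mu_t}=\norm{\mu_t}\le1\le\rho$. Assume that $L\ge1$, and fix the random bits of the procedure. Let $A_1,\dots,A_K$, with $K=TL$, be all the vectors computed in line~4. Let $S_h$ be the data of group $h$, and let $y^h(\phi)$ be the list of its true bucket averages for a query $\phi$.

\paragraph{Bounding the information.}
The query $\phi_t$, the center $x$ and the radius $R$ used to compute $A_k$ are functions of $A_{<k}$. Thus $v_{k,h}=\calD(y^h(\phi_t);x,R)$ is a function of $(S_h,A_{<k})$. Put
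\[
e_k=\frac1H\sum_h\big(\calD(\hat y^h;x,R)-v_{k,h}\big).
\]
If $q_h$ buckets of group $h$ contain a faulty worker in the current round, then $\sum_hq_h\le q$, so $\sum_h\sqrt{q_h}\le\min\{q,\sqrt{Hq}\}$. Lemma~\ref{lem:dir}(a) gives
\[
\norm{e_k}^2\le\delta^2:=100\min\{q^2d/s^2,\ q/s\}.
\]
By \eqref{eq:s}, $\delta\le\eta$. Since $K/\sigma^2\lesssim Td\ell^2$ and $\Gamma\le s$, Theorem~\ref{thm:info} yields
\begin{equation}\label{eq:infobound}
\frac{I(S;A_{\le K})}{s}\lesssim\ell^2\Big(\frac{d^2T}{s^2}+\min\Big\{\frac{q^2d^2T}{s^3},\frac{qdT}{s^2}\Big\}\Big)
\le\ell^2\,\frac{d^2T+\Gamma^2}{s^2}\le\frac1{C_0^2}.
\end{equation}

\paragraph{No query overfits.}
Call $\phi$ \emph{regular} for $S$ if $\frac1H\sum_h\beta(y^h(\phi),\int\phi\,dP)\le\eta$. Fix an admissible $\phi$. Each bucket contains at least $N/(2s)$ points, so its average has covariance at most $(2s/N)\Id_d$. By Lemma~\ref{lem:dir}(c), the quantity in the definition has mean at most $\eta/2$. Changing one of the $s$ buckets changes it by at most $1/s$. By McDiarmid's inequality, $\phi$ is irregular with probability at most $e^{-\eta^2s/2}$.

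Let $\mathcal B$ be the set of pairs $(S,A_{\le K})$ such that one of the $T$ queries determined by $A_{\le K}$ is irregular for $S$. Under the product of the two marginal laws, $\mathcal B$ has probability at most $Te^{-\eta^2s/2}$. Data processing for relative entropy, applied to the indicator of $\mathcal B$, gives
\[
\Prob(\mathcal B)\le\frac{I(S;A_{\le K})+\log2}{\eta^2s/2-\log T}\le0.05 .
\]
The last step holds for large $C_0$, by \eqref{eq:infobound} and $s\ge C_0\ell$.

\paragraph{Convergence of the loop.}
By Gaussian concentration, $\norm{\sigma\xi_k}\le\eta$ for all $k$ with probability at least $0.99$. Suppose that this holds and that $\mathcal B$ does not occur. We claim that $w=\mu_t-x$ always satisfies $\norm w\le R$. This is true initially by Assumption~\ref{ass}. If it is true before a pass through the loop, Lemma~\ref{lem:dir}(b) and regularity give
\[
\ip Aw\ge\norm w-8\eta R,\qquad\norm A\le1+2\eta .
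\]
Consequently
\[
\norm{w-RA/4}^2\le\norm w^2-\frac R2\norm w+4\eta R^2+\frac{(1+2\eta)^2}{16}R^2\le0.61R^2\le(0.8R)^2 .
\]
This proves the claim. The loop ends with $R\le\rho$, so $\norm{\hat\mu_t-\mu_t}\le\rho$ for every $t$.

Finally, it suffices to solve each convex program to within $\eta/s^2$ in value, which takes polynomial time. By strong concavity this changes $\calD$ by at most $1/s$. Adding $1/s$ to $\delta$ affects only the constants above. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, the aggregator receives the tampered data set and the descriptions of the queries.

\paragraph{One round.}
The terms $d$ and $q$ are classical. For $X\sim\calN(\theta,\Id_d)$ with $\norm\theta\le1$ and $\phi(X)=X/2$, the minimax bound for a Gaussian mean gives error $\gtrsim\min\{1,\sqrt{d/N}\}$ with probability at least $1/5$. Next let $q\ge1$, $\phi(X)=X$, and let $\mathbf e$ be a fixed unit vector. Let $X=\sqrt{100N/q}\,\mathbf e$ with probability $q/(100N)$, and $X=0$ otherwise. With probability at least $0.99$ the adversary can erase all nonzero points, which produces the same data as $X\equiv0$. The two means differ by $\sqrt{q/(100N)}$, so the error is $\gtrsim\sqrt{q/N}$ with probability at least $0.49$ in one of the two cases.

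For bounded $T$ we have $\Psi\lesssim q+d$. We may thus assume that $T$ exceeds a large constant. We may also use $2T$ rounds, since this changes $\Psi$ by a constant factor. We draw the distribution, the procedure and the adversary at random, and fix them at the end by averaging.

\subsubsection{A tracing procedure}

As in \cite{HU,SU}, the queries are encrypted with one-time pads, and parts of the population on which the aggregator is found to rely are removed from later queries. Reliance is detected by a correlation score in the spirit of \cite{DSS}.

In this proof $s\in[N]$ is a free parameter. There are $D$ \emph{clusters}, each consisting of $M$ \emph{atoms}. We will choose these numbers so that
\begin{equation}\label{eq:star}
DM\ge C_1d,\qquad T\ge C_2\,DM(d+D)/d^2 ,
\end{equation}
where $C_1,C_2$ are large constants. Let $U=200s$. For all $t\le T$, atoms $a$ and \emph{identifiers} $i\in[U]$, draw independently
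\[
\theta_t\sim\calN(0,\Id_d/d),\qquad z_{t,a}\sim\calN(0,\Id_d),\qquad k_{t,a}\sim\mathrm{Unif}[0,1)^d,\qquad\epsilon_{t,i}\sim\mathrm{Unif}\{\pm1\}.
\]
Put $y_{t,a}=\theta_t+z_{t,a}$, and $Z_{t,c}=\sum_{a\in c}z_{t,a}$ for a cluster $c$.

Under $P$, a point is blank with probability $1-s/N$. Otherwise it equals $(a,(k_{t,a})_t,i,(\epsilon_{t,i})_t)$ for an independent uniform atom $a$ and identifier $i$. All queries vanish on blank points.

Initially every cluster is \emph{active}. Let $\Phi$ be the standard Gaussian distribution function and let $[\,\cdot\,]$ denote truncation to $[-C_1,C_1]$, both applied coordinatewise. The query $\phi_t$ is described by the ciphertexts
\[
\chi_{t,a}=\Phi(y_{t,a})+k_{t,a}\pmod 1
\]
of the atoms in active clusters. It maps a point with an active atom $a$ and $t$-th key $k$ to
\[
\sqrt{N/(\kappa s)}\ \big[\Phi^{-1}\big((\chi_{t,a}-k)\bmod1\big)\big],
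\]
and all other points to $0$. Here $\kappa=C_3\min\{d,\,1+\log(2T)/d\}$ for a large constant $C_3\ge C_1^2$. Note that $\kappa\lesssim\sqrt{\log(2T)}$. The mean of the query is
\begin{equation}\label{eq:nu}
\mu_t=\gamma\nu_t,\qquad\text{where}\quad\gamma=\sqrt{\frac s{\kappa N}},\quad\nu_t=\frac1{DM}\sum_{a\text{ active}}[y_{t,a}].
\end{equation}

On receiving $\hat\mu_t$, the procedure sets $u_t=\hat\mu_t/\norm{\hat\mu_t}$, or $u_t=\mathbf e$ if $\hat\mu_t=0$. It adds $\ip{u_t}{Z_{t,c}}$ to the \emph{score} of each active cluster $c$; scores start at zero. A cluster is permanently \emph{retired} once its score reaches
\[
\Lambda=Td/(4D).
\]
Let $f_t$ be the fraction of clusters that are active in round $t$. The following routine estimates are proved in Appendix~\ref{app:routine}.

\begin{lemma}\label{lem:routine}
Assume \eqref{eq:star}.
\begin{enumerate}
\item[(a)] With probability at least $0.99$ over $(\theta,z)$, the queries $\phi_1,\dots,\phi_T$ are admissible for all choices of the active sets.
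\item[(b)] If the active set of round $t$ is independent of $(\theta_t,(z_{t,a})_a)$, then $\E\norm{\nu_t-f_t\theta_t}\le10^{-5}$.
\end{enumerate}
\end{lemma}

The next lemma says that an accurate aggregator must rely heavily on many clusters.

\begin{lemma}\label{lem:trace}
Assume \eqref{eq:star} and run the procedure without an adversary. Let $\nu_1,\dots,\nu_T$ be any random vectors with $\E\norm{\nu_t-f_t\theta_t}\le10^{-5}$. Then $\Prob(E_1\cup E_2)\ge0.99$, where
\[
E_1=\Big\{\max_{t\le T}\norm{\hat\mu_t-\gamma\nu_t}>\gamma/100\Big\},\qquad E_2=\{\text{more than $D/2$ clusters are retired}\}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=d\theta_t-\sum_{a\text{ active}}z_{t,a}$. Condition on the keys, the data, the aggregator's random bits and all rounds before $t$. The covariance of $\zeta_t$ with each active $y_{t,a}$ is $d\cdot\frac1d\Id_d-\Id_d=0$. Thus $\zeta_t$ is independent of these vectors, and hence of $u_t$. Its covariance is at most $2DM\,\Id_d$. It follows that $\sum_t\ip{u_t}{\zeta_t}$ is a martingale sum with variance at most $2TDM$.

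Let $\mathbf Z_t$ be the $d\times D$ Gaussian matrix with columns $Z_{t,c}$, so that $\E\norm{\mathbf Z_t}^2\lesssim M(d+D)$. Also $\E\norm{\theta_t}\ge\sqrt{2/\pi}>0.79$ and $\E\norm{\theta_t}^2=1$. By \eqref{eq:star} and the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.99$:
\begin{gather*}
\sum_t\norm{\theta_t}\ge0.7T,\qquad\sum_t\norm{\nu_t-f_t\theta_t}\le0.01T,\\
\sum_t\ip{u_t}{\zeta_t}\le0.1Td,\qquad D\sum_t\norm{\mathbf Z_t}^2\le(0.1Td)^2 .
\end{gather*}

Suppose in addition that neither $E_1$ nor $E_2$ occurs, so that $f_t\ge1/2$. For every vector $w$, the triangle inequality gives $\ip{u_t}w\ge\norm w-2\norm{\hat\mu_t/\gamma-w}$. Taking $w=f_t\theta_t$ yields
\[
\ip{u_t}{\theta_t}\ge\norm{\theta_t}-0.04-4\norm{\nu_t-f_t\theta_t}.
\]
The sum of all final scores is therefore
\[
\sum_t\big(d\ip{u_t}{\theta_t}-\ip{u_t}{\zeta_t}\big)\ge(0.7-0.04-0.04-0.1)Td=0.52Td .
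\]
On the other hand, a final score can exceed $\Lambda$ only by the increment that retired the cluster. By Cauchy--Schwarz, these increments sum to at most $(D\sum_t\norm{\mathbf Z_t}^2)^{1/2}$. So the scores sum to at most $D\Lambda+0.1Td=0.35Td$, a contradiction.
\end{proof}

\subsubsection{The term $d\sqrt T$}\label{sec:clean}

No adversary is needed here. Take $M=1$, $D=\lfloor c_0d\sqrt T\rfloor$ and $s=\min\{N,\lfloor D/1000\rfloor\}$ for a small constant $c_0$. Then \eqref{eq:star} holds for large $T$. With probability at least $0.99$, at most $D/10$ clusters occur in the data.

If a cluster does not occur, its ciphertexts are uniform and independent of its vectors $z_{t,a}$. Its score is then a martingale with increments of variance at most $1$. By Kolmogorov's inequality, it is retired with probability at most $T/\Lambda^2\le16c_0^2\le10^{-3}$. Markov's inequality gives $\Prob(E_2)\le0.02$. By Lemmas~\ref{lem:routine} and~\ref{lem:trace}, with probability at least $0.9$ the procedure is admissible and some answer has error above $\gamma/100$. Finally, $\gamma^2\gtrsim\min\{1,d\sqrt T/N\}/\kappa$.

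\subsubsection{The term $\Gamma$}\label{sec:gamma}

Now the aggregator may see every cluster, and tracing alone need not defeat it. The adversary takes over one secret cluster and writes a description of the sample into the signs of its noise vectors. This leaves the law of the data unchanged. Tracing then forces the aggregator to rely on that cluster, and so to transmit the description.

\paragraph{Parameters.}
Let $q\ge1$ and $s=\min\{N,\lfloor c_0\Gamma/\sqrt{\log(2d)}\rfloor\}$. If $s<q$, the one-round bound suffices, so assume $s\ge q$. Take $D=\lceil100s/q\rceil$ and $M=\lceil C_1d/D\rceil$. Since $D^2M/d^2\le C_1D/d+D^2/d^2$, we have
\begin{equation}\label{eq:capacity}
s\log(2d)\,\frac{D^2M}{d^2}\lesssim\log(2d)\Big(\frac{s^2}{qd}+\frac{s^3}{q^2d^2}\Big)\lesssim c_0^2\,T .
\end{equation}
Moreover $DM/d\le C_1+D/d\le C_1+D^2M/d^2$. Thus \eqref{eq:star} holds for small $c_0$ and large $T$.

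\paragraph{The adversary.}
Let $B=6U$. By the Gilbert--Varshamov bound, we can assign to each subset of $[U]$ a codeword in $\{\pm1\}^B$ so that the codewords of distinct subsets differ in more than $B/4$ places. Draw a uniform cluster $c^*$ and a uniform map $\pi:[T]\times[d]\to[B]$. The procedure and the adversary know both.

Let $\mathcal I\subseteq[U]$ be the set of identifiers that occur in the data, and let $b$ be its codeword. For each atom $a\in c^*$ and coordinate $l$, define
\[
z'_{t,a,l}=b_{\pi(t,l)}z_{t,a,l},\qquad y'_{t,a}=\theta_t+z'_{t,a},\qquad k'_{t,a}=k_{t,a}+\Phi(y_{t,a})-\Phi(y'_{t,a})\pmod1 .
\]
For all other atoms, primed and unprimed quantities are equal. The adversary replaces $k$ by $k'$ in every data point whose atom lies in $c^*$. The expected number of such points is $s/D\le q/100$. If there are more than $q$, which has probability at most $0.01$, it does nothing. We ignore this restriction for now and subtract its probability at the end.

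\paragraph{The procedure.}
The procedure runs the $T$ tracing rounds, except that it never retires $c^*$. Then, for each $\tau\le T$, it computes
\[
Q_{\tau,r}=\sum_{t\le\tau}\ \sum_{l:\,\pi(t,l)=r}u_{t,l}\,Z_{t,c^*,l},\qquad r\in[B],
\]
and lets $\mathcal I_\tau$ be a set whose codeword is nearest to $(\operatorname{sign}Q_{\tau,r})_r$.

In round $T+\tau$ it uses an independent uniform sign $\omega_\tau$. The query is described by $\mathcal I_\tau$ and the products $\omega_\tau\epsilon_{\tau,i}$ for $i\notin\mathcal I_\tau$. It maps a point with identifier $i\notin\mathcal I_\tau$ and $\tau$-th sign $\epsilon$ to $\sqrt{N/s}\,(\omega_\tau\epsilon_{\tau,i})\,\epsilon\,\mathbf e$, and all other points to $0$. This query is admissible, and its mean is
\begin{equation}\label{eq:final}
\omega_\tau\sqrt{s/N}\,\big(1-|\mathcal I_\tau|/U\big)\,\mathbf e .
\end{equation}

\paragraph{The ideal run.}
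Condition on $\theta,\epsilon,c^*,\pi$ and on the atoms and identifiers of the data points. Then $z'$ is still standard Gaussian, and $k'$ is uniform and independent of $z'$. Let the \emph{ideal run} be the adversary-free tracing run built from $(\theta,z',k',\epsilon)$, with the same atoms, identifiers and random bits of the aggregator. In it, every cluster can be retired. It has the law considered in Lemma~\ref{lem:trace}, and the variables from which it is built are jointly independent of $(c^*,\pi)$.

The data of the ideal run are exactly the tampered data. Also $\Phi(y')+k'=\Phi(y)+k$ modulo $1$, and all clusters other than $c^*$ receive the same score increments in both runs. Hence the real and ideal runs give the same answers up to and including the round in which the ideal run retires $c^*$, or in all $T$ tracing rounds if it never does. Let $E_3$ be the event that the ideal run retires $c^*$.

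Apply Lemma~\ref{lem:trace} to the ideal run, with $\nu_t$ given by \eqref{eq:nu} for the ideal active sets and the \emph{unprimed} vectors $y$. The ideal active set of round $t$ is independent of $(\theta_t,(z_{t,a})_a)$, so Lemma~\ref{lem:routine}(b) verifies the hypothesis. As $c^*$ is independent of the set of retired clusters, $\Prob(E_2\setminus E_3)\le1/2$. Therefore
\begin{equation}\label{eq:cases}
\Prob(E_1\setminus E_3)+\Prob(E_3)\ge0.49 .
\end{equation}
On $E_1\setminus E_3$, the real run has an error above $\gamma/100$.

\paragraph{Decoding.}
Condition on $c^*$ and on the variables defining the ideal run, and suppose that $c^*$ is retired in round $\tau$. The map $\pi$ is still uniform, and
\[
b_rQ_{\tau,r}=\sum_{t\le\tau}\sum_l\mathbf 1\{\pi(t,l)=r\}\,u_{t,l}Z'_{t,c^*,l}.
\]
This sum of independent terms has mean at least $\Lambda/B$. Its variance is at most $\Xi/B$, where $\Xi=\sum_{t\le T}\norm{Z'_{t,c^*}}_\infty^2$. By Chebyshev's inequality, it fails to be positive with probability at most $B\Xi/\Lambda^2$. If at most $B/8$ positions fail, then $\mathcal I_\tau=\mathcal I$. Since $\E\,\Xi\lesssim TM\log(2d)$, Markov's inequality and \eqref{eq:capacity} give
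\[
\Prob(E_3\text{ and }\mathcal I_\tau\ne\mathcal I)\le\frac{8B\,\E\,\Xi}{\Lambda^2}\lesssim\frac{s\log(2d)D^2M}{Td^2}\lesssim c_0^2 .
\]
This is at most $0.01$ for small $c_0$. Also $\Prob(|\mathcal I|>U/2)\le0.01$.

\paragraph{Conclusion.}
Condition on the tracing rounds, suppose that some $\mathcal I_\tau$ equals $\mathcal I$, and take the first such $\tau$. None of the signs $\epsilon_{\tau,i}$ with $i\notin\mathcal I$ occurs in the data or in another query. The answer in round $T+\tau$ is therefore independent of $\omega_\tau$. If $|\mathcal I|\le U/2$, then by \eqref{eq:final} its error is at least $\frac12\sqrt{s/N}>\gamma/100$ with conditional probability at least $1/2$.

By \eqref{eq:cases}, an error above $\gamma/100$ thus occurs with probability at least
\[
\Prob(E_1\setminus E_3)+\tfrac12\big(\Prob(E_3)-0.02\big)\ge0.235 .
\]
Subtract $0.01$ for the adversary's budget and $0.01$ for Lemma~\ref{lem:routine}(a). By averaging, some fixed value of $(\theta,z,k,\epsilon,c^*,\pi,\omega)$ gives an admissible procedure, and an error above $\gamma/100$ with probability at least $1/5$. Here
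\[
\gamma^2\gtrsim\frac{\min\{1,\Gamma/N\}}{\kappa\sqrt{\log(2d)}} .
\]
The denominator is $O(\log(2dT))$, and it is a constant when $d=1$. Taking the largest of the bounds obtained proves Theorem~\ref{thm:lower}. \qed

\section{Applications to Repeated Training and Statistical Queries}

\subsection{Application to Repeated Training}

Let $\Theta$ be the unit ball of $\R^d$, and write $F(\theta)=\E f(X,\theta)$. Call a loss $f$ \emph{standard} if the following hold on $\Theta$: the risk $F$ is $\frac12$-strongly convex, its gradient $\nabla F=\E\nabla f$ is $2$-Lipschitz and vanishes at some $\theta^*\in\Theta$, and $\frac12\nabla f(\cdot,\theta)$ is admissible. The individual losses need not be convex or have Lipschitz gradients.

\begin{corollary}\label{cor:train}
Suppose that $J$ standard losses are learned in succession from the same data, each chosen after seeing the earlier estimates. Let $\Psi$ be given by \eqref{eq:psi} with $T=J$, and let $m\ge C\Psi\log^2(2NJ)$ for a large constant $C$. Up to logarithmic factors, the smallest error to which all $J$ minimizers can be estimated with probability $0.9$ is $\sqrt{\Psi/N}$.
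\end{corollary}

\begin{proof}
For each loss, run projected gradient descent with step size $1/2$, obtaining $\frac12\nabla F$ from Algorithm~\ref{alg}. On the event of Theorem~\ref{thm:upper}, every step satisfies $\norm{\theta^+-\theta^*}\le\frac34\norm{\theta-\theta^*}+\rho$. So $O(\log N)$ steps per loss give error $O(\rho)$, where $\rho$ is computed with $T=O(J\log N)$.

Conversely, for any admissible $\phi$, the loss $\frac12\norm\theta^2-\ip{\phi(X)}\theta$ is standard and has minimizer $\E\phi(X)$. Theorem~\ref{thm:lower} therefore applies to every training protocol.
\end{proof}

In particular, when $q\ge d$, the rate $\sqrt{q/N}$ of \cite{SX} can be maintained for $q/d$ adaptively chosen models and no more, up to logarithmic factors.

\subsection{Application to Statistical Queries}

Suppose that an adversary inspects $N$ i.i.d.\ points and replaces $q$ of them. Let $T^*$ be the largest number of adaptive queries $\phi_t:\mathcal X\to[-1,1]$ that can all be answered to accuracy $\alpha$ with probability $0.9$.

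\begin{corollary}\label{cor:sq}
For every sufficiently small constant $\alpha>0$ there are constants $c,C>0$ such that, for $1\le q\le cN$,
\[
\frac{c}{\log^3N}\,\min\Big\{N^2,\frac{N^3}{q^2}\Big\}\ \le\ T^*\ \le\ C\min\Big\{N^2,\frac{N^3}{q^2}\Big\}.
\]
\end{corollary}

\begin{proof}
For the first inequality, apply Theorem~\ref{thm:upper} with $n=d=1$. For the second, let $d=1$ and let $T$ be a sufficiently large multiple of $N^2$ or of $N^3/q^2$. Then $s=N$ in Section~\ref{sec:clean} or Section~\ref{sec:gamma}, respectively. Since $\kappa=C_3\ge C_1^2$, all queries take values in $[-1,1]$, and $\gamma/100$ is an absolute constant.
\end{proof}

Thus, for any small constant fraction $\varepsilon$ of outliers, only $O(N)$ queries can be answered. If the outliers are instead drawn without seeing the data, as in Huber's model, the sample is i.i.d.\ from a distribution within total variation distance $\varepsilon$ of $P$. Nearly $N^2$ queries can then be answered to accuracy $\alpha+2\varepsilon$ \cite{BNS}.

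\section{Summary and Future Directions}

We have determined, up to a logarithmic factor, how the error of Byzantine-robust aggregation grows when a fixed sample is reused for arbitrary adaptive queries. Besides the separate costs of faults and of reuse, there is a third cost, which comes from the adversary's ability to communicate through the answers. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:upper} needs $m\gtrsim\Psi\log(NT)$. With fewer workers and large local samples, Theorem~\ref{thm:lower} still holds, but we do not know whether it is tight.
\item Our rate is for bounded second moments. For sub-exponential or bounded queries, the optimal dependence on a vanishing accuracy may be different.
\item The lower bound uses a worst-case procedure, designed together with the adversary. It would be useful to identify natural classes of procedures that cannot decode the adversary's message.
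\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

(a) Let $G$ and $G'$ be the two penalized objectives, with maximizers $v$ and $v'$. Strong concavity gives $G(v)-G(v')\ge\eta\norm{v-v'}^2$ and $G'(v')-G'(v)\ge\eta\norm{v-v'}^2$. Each summand in \eqref{eq:score} lies in $[0,1]$, so $|G-G'|\le r/d$ everywhere. Adding the two inequalities gives $2\eta\norm{v-v'}^2\le2r/d$.

\medskip\noindent
(b) Let $w=\mu-x$, which we may assume is nonzero. Write $z_b=y_b-\mu$ and $\beta=\beta(y,\mu)$. For a feasible pair $(v,V)$ we have $|\ip vz|\le\norm z_V\le\norm z$ for all $z$. The number $(\ip vw+\norm w_V)/(2R)$ therefore lies in $[0,1]$, and the $b$-th summand of \eqref{eq:score} differs from it by at most $\min\{1,\norm{z_b}_V/R\}$. Since $R\ge\rho$,
\[
\psi_y(v)\le\frac{\ip vw+\norm w}{2R}+\beta\quad\text{for all }v,\qquad\psi_y\Big(\frac w{\norm w}\Big)\ge\frac{\norm w}R-\beta .
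\]
The maximizer $v=\calD(y;x,R)$ satisfies $\psi_y(v)\ge\psi_y(w/\norm w)-\eta$. Combining the three inequalities proves (b).

\medskip\noindent
(c) Let $W=\sup_{\norm v\le1}\frac1d\sum_b\min\{1,|\ip v{z_b}|/\rho\}$. Symmetrization and contraction, with independent uniform signs $\epsilon_b$, give
\[
\E W\le\frac\lambda\rho+\frac2{\rho d}\,\E\Big\|\sum_{b=1}^d\epsilon_bz_b\Big\|\le\frac{3\lambda}\rho .
\]
We pass from vectors to matrices by Gaussian rounding, as in \cite{DL}. Let $V\succeq0$ with $\Tr V\le1$, and let $g\sim\calN(0,V)$. Then $|\ip g{z_b}|\ge\norm{z_b}_V$ with probability at least $0.3$. Hence
\[
\frac{0.3}d\sum_b\min\{1,\norm{z_b}_V/\rho\}\le\E_g\,\frac1d\sum_b\min\{1,|\ip g{z_b}|/\rho\}\le W\,\E\max\{1,\norm g\}\le\sqrt2\,W .
\]
So $\beta\le5W$, which proves (c). \qed

\section{Proof of Lemma~\ref{lem:routine}}\label{app:routine}

Let $z,g$ be independent standard Gaussian variables, and let $h(x)$ be the expectation of the truncated variable $[x+z]$. Then $h(0)=0$ and $1-h'(x)=\Prob(|x+z|>C_1)$. It follows that
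\[
|h(x)|\le|x|,\qquad|x-h(x)|\le|x|\,\Prob(|x|+|z|>C_1).
\]
Given $\theta_t$, the $d\times DM$ matrix $\mathbf Y_t$ with columns $[y_{t,a}]-h(\theta_t)$ has independent centered entries. These are bounded by $2C_1$ and have variance at most $1$.

\medskip\noindent
(a) For every active set, the second moment matrix of $\phi_t$ is at most $\Sigma_t/\kappa$, where $\Sigma_t=\frac1{DM}\sum_a[y_{t,a}][y_{t,a}]^\top$ and the sum is over all atoms. We always have $\norm{\Sigma_t}\le C_1^2d$. Also
\[
\norm{\Sigma_t}\le2\norm{\theta_t}^2+2\norm{\mathbf Y_t}^2/(DM).
\]
For $x>0$, with probability at least $1-3e^{-x^2/2}$, we have $\norm{\theta_t}\le1+x/\sqrt d$ and $\norm{\mathbf Y_t}\lesssim\sqrt d+\sqrt{DM}+x$ \cite[Theorem 4.4.5]{Ver}. Take $x^2=2\log(300T)$ and use $DM\ge d$. With probability at least $0.99$, this gives $\norm{\Sigma_t}\lesssim1+\log(2T)/d$ for all $t$. Hence $\norm{\Sigma_t}\le\kappa$ if $C_3$ is large.

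\medskip\noindent
(b) Splitting into variance and bias,
\[
\E\norm{\nu_t-f_t\theta_t}^2\le\frac d{DM}+\E\norm{\theta_t-h(\theta_t)}^2\le\frac1{C_1}+\E\big(g^2\,\mathbf 1\{|g|+|z|>C_1\}\big).
\]
The right side is at most $10^{-10}$ if $C_1$ is large. \qed

\end{document}
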